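# A short proof of the rate of consistency of the kernel mode estimator at a non-smooth peak

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Herrmann and Ziegler on the rate of consistency of the kernel mode estimator. The kernel is nonnegative and compactly supported, the peak lies between two power functions, and the stochastic part of the estimator tends to zero uniformly at a given rate. As the original proof tacitly requires, the mode is well separated on a slight enlargement of the region of maximization. The proof rests on one observation: within one kernel window of the estimated mode there is a point at which the true density is nearly maximal. Symmetry of the kernel is not needed. The same inequality gives a rate for the size of the mode without a Hölder condition.

## 1 Introduction and assumptions

Since Parzen (1962), the standard way to estimate the mode $\theta$ of a density $f$ has been to maximize a kernel estimate. Let $X_1,X_2,\dots$ have common density $f$; they need not be independent. Put

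$$\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big), \tag{1}$$

and let $\hat\theta_n$ be any point of a given neighborhood $I$ of $\theta$ with

$$\hat f_n(\hat\theta_n)=\max_{x\in I}\hat f_n(x). \tag{2}$$

Such a point is assumed to exist.

Rates for $\hat\theta_n$ are classically deduced from a uniform rate for $\hat f_n-f$, as in Müller (1985). This calls for a uniform bound on the bias, which is also assumed by Abraham, Biau and Cadre (2003). Herrmann and Ziegler (2003) showed that no such bound is necessary. Writing

$$f_n(x)=\mathbb E\hat f_n(x)=\int K(u)f(x-h_nu)\,du, \tag{3}$$

they ask only for a rate of the *stochastic part*,

$$\Delta_n:=\sup_{x\in I}|\hat f_n(x)-f_n(x)|=O(U_n)\quad\text{a.s.}, \tag{4}$$

and for two conditions on the shape of $f$. To state these, let $I^r$ be the set of points at distance at most $r$ from $I$. For some $r>0$, the mode is to be well separated,

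$$\sup\{f(x):x\in I^r,\ |x-\theta|>\epsilon\}<f(\theta)\quad\text{for each }\epsilon>0, \tag{5}$$

and, with positive constants $c,d,\rho,\tilde\rho$,

$$c|x-\theta|^{\rho}\le f(\theta)-f(x)\le d|x-\theta|^{\tilde\rho}\quad\text{for }|x-\theta|\le r. \tag{6}$$

Away from $\theta$, the density may be discontinuous. Their main theorem states that $\hat\theta_n-\theta=O((U_n+h_n^{\tilde\rho})^{1/\rho})$ a.s.

Two conventions are made explicit here: we write $I^r$ in (5) where their statement has $I$, and we take $U_n\to0$. Their proof uses both, and Section 3 shows that the assertion becomes false if either is simply omitted. The first makes no difference when $I=\mathbb R$, and the second can be dropped when $I$ is bounded.

The proof of Herrmann and Ziegler excludes all points far from $\theta$. Starting from an inequality of Grund and Hall (1995), it bounds $f_n(\theta)-f_n(x)$ from below, uniformly outside a shrinking interval. For this it splits the symmetric kernel into halves according to the sign of $x-\theta$, and then tunes the length of the interval against the constant in (4). We avoid these steps by applying the shape conditions at a single point near $\hat\theta_n$, chosen so that $f$ is at least $f_n(\hat\theta_n)$ there.

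The ingredients are familiar. Comparing $\hat f_n(\hat\theta_n)$ with $\hat f_n(\theta)$ is the usual first step for M-estimators (van der Vaart, 1998, Theorem 5.7). Bounding a local estimator by the extreme values of $f$ on a small ball is the device of Dasgupta and Kpotufe (2014) and Jiang (2017, 2019), whose results on modes concern quadratic peaks. A qualitative counterpart, for minimizers of mollified discontinuous functions, is in Ermoliev, Norkin and Wets (1995). Our contribution is the arrangement of these ingredients into a direct proof.

Section 2 contains the proofs, which use no outside result. Section 3 discusses the assumptions and related work, and Section 4 treats regression.

## 2 Main results

**Theorem 1** (Herrmann and Ziegler) *Let $K\ge0$ be bounded, vanish outside $[-M,M]$ and satisfy $\int K(u)\,du=1$. Let $0<h_n\to0$. Assume (4) with $U_n\to0$, as well as (5) and (6). Then*

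$$\hat\theta_n-\theta=O\big((U_n+h_n^{\tilde\rho})^{1/\rho}\big)\quad a.s. \tag{7}$$

*More precisely, put $w_n=Mh_n$ and $B_n=2\Delta_n+dw_n^{\tilde\rho}$. Then, almost surely, for all large $n$,*

$$|\hat\theta_n-\theta|\le2\,(B_n/c)^{1/\rho}. \tag{8}$$

**Proof** Let $n$ be so large that $w_n\le r$. By (3), $f_n(x)$ is an average of the values of $f$ on $[x-w_n,x+w_n]$. These values cannot all lie strictly below their average, so there is a point $y_n$ with

$$|y_n-\hat\theta_n|\le w_n\quad\text{and}\quad f(y_n)\ge f_n(\hat\theta_n). \tag{9}$$

The values averaged in $f_n(\theta)$ are all at least $f(\theta)-dw_n^{\tilde\rho}$, by (6). Hence

$$f(y_n)+\Delta_n\ \ge\ \hat f_n(\hat\theta_n)\ \ge\ \hat f_n(\theta)\ \ge\ f(\theta)-dw_n^{\tilde\rho}-\Delta_n, \tag{10}$$

and so $f(\theta)-f(y_n)\le B_n$.

Since $B_n\to0$ a.s. and $y_n\in I^r$, condition (5) forces $y_n\to\theta$ a.s. For large $n$ we may therefore apply (6) at $y_n$ and at $\theta+w_n$, which gives

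$$c|y_n-\theta|^\rho\le B_n\quad\text{and}\quad cw_n^\rho\le dw_n^{\tilde\rho}\le B_n.$$

Thus $|\hat\theta_n-\theta|\le w_n+|y_n-\theta|\le2(B_n/c)^{1/\rho}$. This is (8), and (7) follows from (4). $\square$

**Remarks** (a) The argument is deterministic, and $y_n$ need not be chosen measurably. By (5) there is a $\delta>0$ such that $y\in I^r$ and $f(\theta)-f(y)<\delta$ imply $|y-\theta|\le r$. So (8) holds for every sample with $w_n\le r$ and $B_n<\delta$. In particular, if (4) holds in probability, then so does (7).

(b) For bounded $I$, (7) holds without the assumption $U_n\to0$. The case $B_n<\delta$ is covered by (a), and otherwise $|\hat\theta_n-\theta|\le\operatorname{diam}(I)\,(B_n/\delta)^{1/\rho}$.

(c) Neither the symmetry of $K$ nor the order of the real line was used. In $\mathbb R^p$, replace the factor $1/(nh_n)$ in (1) by $1/(nh_n^p)$, intervals by balls, and $\theta+w_n$ by any point at distance $w_n$ from $\theta$. The proof is otherwise unchanged.

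The chain (10) also controls the estimated size of the mode.

**Theorem 2** *Under the assumptions of Theorem 1,*

$$\hat f_n(\hat\theta_n)-f(\theta)=O(U_n+h_n^{\tilde\rho})\quad a.s.$$

**Proof** Let $w_n\le r$. By (5) we have $f(y_n)\le f(\theta)$, so (10) gives

$$-dw_n^{\tilde\rho}-\Delta_n\le\hat f_n(\hat\theta_n)-f(\theta)\le\Delta_n.$$

Now use (4). $\square$

**Remark** Theorem 2 of Herrmann and Ziegler assumes in addition that $f$ is Hölder continuous of order $\tilde\rho$ near $\theta$, and obtains the rate $(U_n+h_n^{\tilde\rho})^{\tilde\rho/\rho}$. Since (6) implies $\tilde\rho\le\rho$, the rate above is never worse, and it is better when $\tilde\rho<\rho$.

For i.i.d. data, the usual rate in (4) is $U_n=(\log n/(nh_n))^{1/2}$. It requires further conditions on the kernel, the bandwidth and the density; see, e.g., Einmahl and Mason (2000).

**Corollary** *Let the assumptions of Theorem 1 hold with this $U_n$ and with $h_n$ of exact order $(\log n/n)^{1/(2\tilde\rho+1)}$. Then, almost surely,*

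$$\hat\theta_n-\theta=O\Big(\Big(\frac{\log n}{n}\Big)^{\frac{\tilde\rho}{(2\tilde\rho+1)\rho}}\Big),\qquad \hat f_n(\hat\theta_n)-f(\theta)=O\Big(\Big(\frac{\log n}{n}\Big)^{\frac{\tilde\rho}{2\tilde\rho+1}}\Big).$$

**Proof** Both $U_n$ and $h_n^{\tilde\rho}$ are of order $(\log n/n)^{\tilde\rho/(2\tilde\rho+1)}$. Apply Theorems 1 and 2. $\square$

## 3 Brief discussion

(a) *The enlargement of $I$.* The original proof applies the separation condition at the points $x-h_nu$, for $x\in I$, on the side of $x$ facing away from $\theta$. These points leave $I$ when $x$ is near its boundary, so that proof uses (5) in the form given here.

Some condition outside $I$ is unavoidable. Take i.i.d. data, $K(u)=\max(1-|u|,0)$, $h_n=n^{-1/4}$, $I=[-1,1]$, $\theta=0$ and

$$f(x)=\tfrac18(2-|x|)\ \text{ for }|x|\le1,\qquad f(x)=\tfrac58\ \text{ for }1<x\le2,\qquad f(x)=0\ \text{ otherwise}.$$

The mode is well separated on $I$, and (6) holds with $\rho=\tilde\rho=1$. Let $F_n$ and $F$ be the empirical and the true distribution function. Integration by parts, as in Nadaraya (1965), gives $\Delta_n\le2h_n^{-1}\sup|F_n-F|$. Dvoretzky, Kiefer and Wolfowitz (1956) proved that $P(\sup|F_n-F|>t)\le Ce^{-2nt^2}$ with an absolute constant $C$. By the Borel–Cantelli lemma, (4) therefore holds with $U_n=n^{-1/4}\sqrt{\log n}$. However, $f_n(1)\ge3/8$, whereas $f_n\le1/4$ on $[-1,1-h_n]$. Hence $\hat\theta_n\to1\ne\theta$ a.s.

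(b) *Separation on $I$ alone.* If $I$ is a compact interval and $f$ is upper semicontinuous at its end points, separation on $I$ already implies (5) for small $r$.

If $I$ is an interval and $K$ is symmetric, it also suffices to have separation on $I$ together with the weak inequality $f\le f(\theta)$ on $I^r$. This covers the case where $\theta$ is a global maximizer of $f$. Here we borrow the halving of the kernel from Herrmann and Ziegler. For large $n$, the half of the window around $\hat\theta_n$ that faces $\theta$ lies in $I$. Choose $y_n$ in that half, with $f(y_n)$ at least the kernel average of $f$ over it. Then

$$\tfrac12\big(f(y_n)+f(\theta)\big)\ge f_n(\hat\theta_n)\ge f(\theta)-B_n,$$

the second inequality coming from the last two steps of (10). So $f(\theta)-f(y_n)\le2B_n$, and the proof concludes as before with $2B_n$ in place of $B_n$.

(c) *The condition $U_n\to0$.* The original proof uses this when it drops the truncation at a fixed level from its lower bound for $f(\theta)-f(x-h_nu)$. For unbounded $I$ the condition cannot be omitted.

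Take i.i.d. standard Cauchy data, $I=\mathbb R$, the kernel from (a) and $h_n=n^{-4}$. Then (5) holds, (6) holds with $\rho=5$ and $\tilde\rho=2$, and (4) holds trivially with $U_n=n^4$. The probability that two of $X_1,\dots,X_n$ lie within $2h_n$ of each other is $O(n^{-2})$. So, almost surely, for large $n$ every observation maximizes $\hat f_n$, and we may take $\hat\theta_n=X_n$. Since $\sum_nP(|X_n|>n)=\infty$, we have $|X_n|>n$ infinitely often. This contradicts the bound $O(n^{4/5})$ that (7) would give.

(d) *Histograms.* For $\rho=\tilde\rho$, i.i.d. data and compactly supported $f$, Arias-Castro, Qiao and Zheng (2021) show that the maximizer of a histogram attains the rate $n^{-1/(2\rho+1)}$ in probability, and that this rate is minimax. They avoid the logarithm of the Corollary by applying Bernstein's inequality bin by bin and summing over the distance from the mode. That argument relies on the binomial distribution of the counts. Theorem 1 uses nothing about the stochastic part beyond (4).

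## 4 Extensions to regression functions

The proofs in Section 2 use (3) only through the following property: for each $x\in I$ and all large $n$ (not depending on $x$), $f_n(x)$ is the mean of $f$ under a probability measure on $[x-w_n,x+w_n]$, where $w_n=O(h_n)$. Theorems 1 and 2 therefore hold for any estimator whose centering $f_n$ has this property, provided that (4) with $U_n\to0$, (5) and (6) hold. We check the property in two cases, with $K$ and $h_n$ as in Theorem 1.

In the fixed design model, let $Y_i=f(x_i)+\epsilon_i$ with centered errors and $a=s_0\le x_1\le s_1\le\dots\le x_n\le s_n=b$. The Gasser–Müller estimator is

$$\hat f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\frac1{h_n}\int_{s_{i-1}}^{s_i}K\Big(\frac{x-t}{h_n}\Big)dt,$$

and we center it at $f_n(x)=\sum_iW_{ni}(x)f(x_i)$. Suppose that $I^r\subset[a,b]$ and $\ell_n:=\max_i(s_i-s_{i-1})=O(h_n)$. For $x\in I$ and $Mh_n\le r$, the weights are nonnegative, sum to one, and vanish unless $|x_i-x|\le Mh_n+\ell_n$. The property thus holds with $w_n=Mh_n+\ell_n$, and no approximation of the sum by an integral is needed.

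In the random design model, let $f(x)=\mathbb E(Y\mid X=x)$ with $\mathbb E|Y|<\infty$. Following Herrmann and Ziegler, we center the Nadaraya–Watson estimator at

$$f_n(x)=\frac{\int K((x-t)/h_n)\,f(t)\,P_X(dt)}{\int K((x-t)/h_n)\,P_X(dt)}.$$

If the denominator is positive on $I$ for all large $n$, the property holds with $w_n=Mh_n$. Upper and lower bounds on a design density, which Herrmann and Ziegler use at this step, are not required here, although they may be needed to verify (4).

## References

Abraham, C., Biau, G. and Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *Canad. J. Statist.* **31** 23–34.

Arias-Castro, E., Qiao, W. and Zheng, L. (2021). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870.

Dasgupta, S. and Kpotufe, S. (2014). Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems* **27** 2555–2563.

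Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

Einmahl, U. and Mason, D.M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* **13** 1–37.

Ermoliev, Y.M., Norkin, V.I. and Wets, R.J.-B. (1995). The minimization of semicontinuous functions: mollifier subgradients. *SIAM J. Control Optim.* **33** 149–167.

Grund, B. and Hall, P. (1995). On the minimisation of $L^p$ error in mode estimation. *Ann. Statist.* **23** 2264–2284.

Herrmann, E. and Ziegler, K. (2003). Rates of consistency for nonparametric estimation of the mode in absence of smoothness assumptions. Preprint, Institut für Mathematik, Technische Universität Ilmenau.

Jiang, H. (2017). Uniform convergence rates for kernel density estimation. *Proceedings of Machine Learning Research* **70** 1694–1703.

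Jiang, H. (2019). Non-asymptotic uniform rates of consistency for k-NN regression. *Proceedings of the AAAI Conference on Artificial Intelligence* **33**; arXiv:1707.06261.

Müller, H.-G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions. *Scand. J. Statist.* **12** 221–232.

Nadaraya, E.A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.
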